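# Non-Vanishing Viscosity in a Double Inertial Algorithm with Linesearch: Divergent LASSO Examples and an Asymptotically Sharp Oscillation Bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sae-jia and Suantai proved that a double inertial viscosity algorithm with linesearch converges when its weights $\gamma_n$ tend to zero, but their experiments use $\gamma_n\to0.003$. We study the case $\gamma_n\to\gamma\in(0,1)$, with outer function $\frac12\|\cdot\|^2$, outer stepsize $s\in(0,1]$ and a vanishing inertial safeguard. With a suitable fixed stepsize, the iterates would still converge. With the linesearch, we find an open set of LASSO problems in four unknowns on which they diverge from every starting point. They come infinitely often within relative distance $3\gamma s/((1-\gamma)\delta)$ of the solution $x^*$, where $\delta$ is the linesearch tolerance, and return infinitely often to a prescribed neighbourhood of the origin. Over all convex problems and starting points, the worst-case oscillation of $\|x_n\|/\|x^*\|$ equals $2-(1+o(1))\sqrt{8(1-2\delta)\gamma s}$ as $\gamma\to0$.

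*Mathematics Subject Classification.* 47H10; 65K10; 90C25.

*Key words and phrases.* viscosity approximation; linesearch; convex bilevel optimization; LASSO; counterexample.

## 1. INTRODUCTION

Many methods of convex optimization are fixed point iterations for a nonexpansive mapping. A particular fixed point can be selected by averaging this mapping with a contraction. A constant weight gives another contraction, whose fixed point approximates the selected one [1]. Slowly vanishing weights give the methods of Halpern [2] and Moudafi [3].

These ideas apply to the convex bilevel problem

$$\min_{x\in\Gamma}\phi(x),\qquad \Gamma:=\arg\min_{x\in\mathcal H}\{f(x)+g(x)\},\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space and $\phi$ is strongly convex. We denote its solution by $x^*$ and write

$$J(x,\alpha):=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

Sabach and Shtern [4] introduced the method BiG-SAM,

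$$x_{n+1}=\gamma_n(x_n-s\nabla\phi(x_n))+(1-\gamma_n)J(x_n,\alpha),$$

and inertial versions were given by Shehu et al. [5] and by Duan and Zhang [6]. All of them need a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [7] avoided this constant by a linesearch, which terminates under the following assumption.

**Assumption 1.1.** The function $f:\mathcal H\to\mathbb R$ is convex with uniformly continuous gradient, $g:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, and $\Gamma\ne\emptyset$.

**Linesearch 1.1.** Given $x$, return the largest $\alpha\in\mathcal A:=\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that

$$E(x,\alpha):=\alpha\|\nabla f(J(x,\alpha))-\nabla f(x)\|-\delta\|J(x,\alpha)-x\|\le0 .$$

Building on Suantai et al. [8], Sae-jia and Suantai [9, Algorithm 8] proposed the following method.

**Algorithm 1 (DIFBAL).** Choose $x_{-1},x_0,x_1\in\mathcal H$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac18)$, $\gamma_n\in(0,1)$, $\tau_n,\mu_n>0$ and $\rho_n<0$. For $n\ge1$:

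*Step 1.* With $\tau_n/0=\infty$, put

$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \delta_n=\max\Big\{\rho_n,-\frac{\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$

$$w_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).$$

*Step 2.* Put $z_n=J(w_n,\alpha_n)$ and $y_n=J(z_n,\beta_n)$, where $\alpha_n$ and $\beta_n$ are returned by Linesearch 1.1 at $w_n$ and $z_n$.

*Step 3.* Put $x_{n+1}=\gamma_n(x_n-s\nabla\phi(x_n))+(1-\gamma_n)y_n$.

(In [9], the formula for $\delta_n$ is printed with the proviso $x_n\ne x_{n-1}$. We read it as $x_{n-1}\ne x_{n-2}$, as the proof there requires.)

They proved [9, Theorems 3.2 and 3.3] that $x_n\to x^*$ if $I-s\nabla\phi$ is a contraction and

$$\inf_n\alpha_n>0,\qquad \sum_n\gamma_n=\infty,\qquad \tau_n/\gamma_n\to0,\qquad \gamma_n\to0.\tag{1.2}$$

Their experiments concern $\phi=\frac12\|\cdot\|^2$ and the LASSO problem

$$f(x)=\|\mathbf Hx-\mathbf T\|^2,\qquad g(x)=\lambda\|x\|_1,\tag{1.3}$$

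with $\gamma_n=0.003+\frac1{50n}$. This setting satisfies every condition in (1.2) except the last.

It is classical that vanishing weights are needed to reach the exact solution [2]. With a fixed stepsize, however, a positive limit $\gamma$ causes only a bias. Indeed, if $\nabla f$ is $L$-Lipschitz and $\alpha_n=\beta_n=\alpha\in(0,2/L]$, the iteration is a contraction up to vanishing errors, so it converges. One might expect the same of Algorithm 1.

The question does not arise in this form for the bilevel linesearch methods of Solodov [10] and Latafat et al. [11], whose accepted stepsize multiplies both objectives. The closest work concerns weight decay, which is what Step 3 performs when $\phi=\frac12\|\cdot\|^2$. Xie et al. [12] observed that decay not tied to a varying learning rate can prevent convergence. Lobacheva et al. [13] found periodic behaviour in normalized networks. Wang and Ning [14] constructed nonconvergent trajectories of continuous-time AdamW for a convex polynomial with a degenerate minimum. We know of no earlier example in which a backtracking viscosity method diverges from every point on a strongly convex LASSO problem, and of no sharp bound for such oscillations.

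We provide both, for $\phi=\frac12\|\cdot\|^2$, $s\in(0,1]$ and $\tau_n\to0$. Theorem 3.1 gives the examples for every $\gamma\in(0,1)$. Theorems 3.2 and 3.3 determine the worst-case oscillation of $\|x_n\|$ to second order as $\gamma\to0$. Although each run converges under (1.2), this worst case tends to the largest conceivable value $2\|x^*\|$.

Section 2 contains the tools and Section 3 the main results. Section 4 applies them to the parameters and the learning model of [9], and Section 5 concludes.

## 2. PRELIMINARIES AND LEMMAS

Throughout, Assumption 1.1 holds, $\phi=\frac12\|\cdot\|^2$ and $s\in(0,1]$. Unless stated otherwise,

$$\gamma_n\to\gamma\in(0,1),\qquad\tau_n\to0.\tag{2.4}$$

We put $\eta:=\gamma s$, $D:=1-2\delta$ and $t_+:=\max\{t,0\}$. Closed balls are denoted by $B(x,r)$ and metric projections by $P_C$. A *run* is a sequence generated by Algorithm 1. Every run satisfies

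$$\|w_n-x_n\|\le2\tau_n,\qquad x_{n+1}=\gamma_n(1-s)x_n+(1-\gamma_n)y_n.\tag{2.5}$$

**Lemma 2.1** ([7, Proposition 4.1], [9, Lemma 3.4]). *If $E(w,\alpha)\le0$, $z=J(w,\alpha)$ and $\bar x\in\Gamma$, then*

$$\|z-\bar x\|^2\le\|w-\bar x\|^2-D\|z-w\|^2.$$

*Proof.* By convexity and $(w-z)/\alpha-\nabla f(w)\in\partial g(z)$,

$$0\le(f+g)(z)-(f+g)(\bar x)\le\tfrac1\alpha\langle w-z,z-\bar x\rangle+\langle\nabla f(z)-\nabla f(w),z-w\rangle .$$

Thus $\langle w-z,z-\bar x\rangle\ge-\delta\|z-w\|^2$, which is the assertion. □

**Lemma 2.2** (compare [9, Theorem 3.2, part 1]). *Every run satisfies $\limsup_n\|x_n-x^*\|\le\|x^*\|$.*

*Proof.* Lemma 2.1 and (2.5) give

$$\|x_{n+1}-x^*\|\le(1-\gamma_ns)\|x_n-x^*\|+\gamma_ns\|x^*\|+2\tau_n.$$

Now use (2.4). □

**Definition 2.1.** Consider (1.3) with $\mathbf H$ invertible. Put $L=2\|\mathbf H\|^2$ and $a=\min\{\sigma,\theta\delta/L\}$. A stepsize $\alpha\in\mathcal A\cap[a,\sigma]$ is *admissible at $w$* if $E(w,\alpha)\le0$ and $E(w,\alpha')\ge0$ for all larger $\alpha'\in\mathcal A$. A *limit orbit* is a sequence $(x_n,z_n,y_n)_{n\in\mathbb Z}$ with $\|x_n-x^*\|\le\|x^*\|$ and

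$$z_n=J(x_n,\alpha_n),\qquad y_n=J(z_n,\beta_n),\qquad x_{n+1}=\gamma(1-s)x_n+(1-\gamma)y_n,$$

where $\alpha_n$ and $\beta_n$ are admissible at $x_n$ and $z_n$.

**Lemma 2.3.** *Let $U$ be open, and suppose that every limit orbit has a point $x_n\in U$. Then every run visits $U$ infinitely often. The hypothesis persists under small perturbations of $(\mathbf H,\mathbf T)$.*

*Proof.* Every $\alpha\le\delta/L$ passes the test, so the stepsizes of a run lie in the finite set $\mathcal A\cap[a,\sigma]$. Suppose that a run eventually avoids $U$. A diagonal subsequence of its shifts converges termwise. By (2.4), (2.5), Lemma 2.2 and the continuity of $J$ and $E$, the limit is a limit orbit avoiding $U$, a contradiction.

The quantities $J$, $E$, $a$ and $x^*$ also depend continuously on $(\mathbf H,\mathbf T)$. If arbitrarily small perturbations had limit orbits avoiding $U$, a termwise limit of these would give the same contradiction. □

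We shall repeatedly use the following fact: if a bounded real sequence $(v_n)_{n\in\mathbb Z}$ satisfies $v_{n+1}\le(1-c)v_n+cM$ with $0<c\le1$, then $v_n\le M$ for all $n$.

## 3. MAIN RESULTS

### 3.1. Divergence on LASSO problems

Linesearch 1.1 tests the whole gradient, including coordinates that the proximal step keeps at zero. We use such a coordinate as a brake. It engages near the solution and forces tiny stepsizes, so that Step 3 pulls the iterate back towards the origin.

Put $m=\delta/4$, $k=m/\sigma$ and

$$m_1=(1-\gamma)(4m-4m^2),\quad m_2=(1-\gamma)(2m-m^2),\quad \bar p=\frac{m_1}{\eta+m_1},\quad \bar q=\frac{m_2}{\eta+m_2}.$$

Let $\kappa=1-\bar p$. The inequalities $m_2<m_1<2m_2$ are equivalent to $0<\bar p/\bar q-1<\kappa$. Choose $\xi\in(\bar p/\bar q-1,\kappa)$ outside the countable field $\mathbb K=\mathbb Q(\theta,\delta,\gamma,s)$. Generic placement of a discontinuity is a familiar device for piecewise contractions; see [15]. Our choice gives

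$$(1+\xi)\bar q>\bar p,\qquad \bar p<1-\xi.\tag{3.6}$$

For $x=(p,q,r,t)\in\mathbb R^4$ and $b>0$, define $\ell(x)=(1+\xi)q-p$ and

$$Q(x)=k\Big[(p-1)^2+\tfrac12(q-1)^2+\tfrac12r^2-\tfrac15r\,\ell(x)\Big]+brt+\frac{b^2}{k}t^2 .$$

Let $A$ be the Hessian of $Q$ in $(p,q,r)$. It differs from $k\operatorname{diag}(2,1,1)$ by a matrix of norm less than $k/\sqrt5$, so $\frac k2I\prec A\prec\frac{5k}2I$. Since $\frac k4r^2+brt+\frac{b^2}kt^2\ge0$, the function $Q$ is strongly convex.

Let $x^*$ minimize $Q$ on $K=\mathbb R_+^3\times\{0\}$, and let $x^\circ=(1,1,0,0)$. The gradient of $Q$ in $(p,q,r)$ at $x^\circ$ has norm $k\xi/5$. Strong convexity on $K$ therefore gives

$$\|x^*-x^\circ\|\le\tfrac25\xi<\tfrac25\kappa,\qquad 1<\|x^*\|<2.\tag{3.7}$$

Take $f=Q-\lambda(p+q+r)$ and $g=\lambda\|\cdot\|_1$. Up to an additive constant, this is a problem (1.3) with $\mathbf H$ invertible. The number $a$ does not depend on $\lambda$, so we may set $\lambda=4/a+\max_{\|w\|\le4}\|\nabla Q(w)\|$. The soft-thresholding formula then yields

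$$J(w,\alpha)=P_K(w-\alpha\nabla Q(w))\qquad(\|w\|\le4,\ \alpha\ge a).\tag{3.8}$$

In particular, $x^*$ is the unique solution of this LASSO problem.

**Lemma 3.4.** *Let $\varepsilon>0$. If $b$ is large enough, every limit orbit has a point $x_n$ in each of the sets*

$$U_0=\{\|x\|<\varepsilon\},\qquad U_1=\{\|x-x^\circ\|<2.4\kappa\},\qquad U_2=\{p>(1-\gamma)\bar p\}.$$

*Proof.* The letter $C$ denotes constants independent of $b$ and of the orbit. We write $p(x),q(x),r(x)$ for the coordinates of $x$.

*Step 1: basic estimates.* By Lemma 2.1 and (3.7), all points of a limit orbit have norm at most $4$. Hence $z_n,y_n\in K$, and

$$x_n=(1-\gamma)\sum_{j\ge0}(\gamma(1-s))^jy_{n-1-j}\in K.$$

Let $w=(p,q,r,0)$ be one of these points and let $\alpha\in[a,\sigma]$. Primes denote values at $J(w,\alpha)$. Since $\alpha k\le m<1/32$, (3.8) gives

$$\begin{aligned}p'&=p+\alpha k\,[2(1-p)-r/5],\\ q'&=q+\alpha k\,[1-q+(1+\xi)r/5],\\ r'&=\big(r+\alpha k\,[\ell/5-r]\big)_+ .\end{aligned}\tag{3.9}$$

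Consequently,

$$\ell'=(1-\alpha k)\ell+\alpha k\Big[p-1+\xi+\tfrac{1+(1+\xi)^2}{5}\,r\Big].\tag{3.10}$$

The vector $d=(p'-p,q'-q,r'-r)$ satisfies $\|d\|\le C\alpha$, and

$$\nabla f(J(w,\alpha))-\nabla f(w)=\big(Ad,\ b(r'-r)\big).\tag{3.11}$$

Every admissible step therefore satisfies

$$b|r'-r|\le C.\tag{3.12}$$

Thus $r(x_{n+1})\le(1-\eta)r(x_n)+C/b$, and so $r\le C/b$ along the orbit.

By (3.9), forward-backward steps do not increase $(p-1)_+$ or $(q-1-C/b)_+$. A full iteration multiplies each by at most $1-\eta$, so both vanish along the orbit. It follows that $1-p'\ge(1-2m)(1-p)$, and hence

$$p(x_{n+1})\le(1-\eta-m_1)p(x_n)+m_1.$$

We conclude that

$$p(x_n)\le\bar p,\qquad 1-p(z_n)\ge(1-2m)\kappa,\qquad q(x_n)\le1+C/b.\tag{3.13}$$

For large $b$, (3.6) shows that the bracket in (3.10) is negative at $x_n$. Hence

$$\ell(z_n)\le\ell(x_n)_+.\tag{3.14}$$

*Step 2: there is $N$ such that, for all large $b$, no limit orbit has $\ell(x_n)\le0$ for $N$ consecutive indices.*

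Suppose that such a stretch starts at $n=0$. On it, $\ell(z_n)\le0$ by (3.14). By (3.9), the forward-backward steps do not increase $r$, so $br\le C(1-\eta)^n$ at $x_n$ and $z_n$.

At either point $w$, the trial stepsize $\sigma$ gives $|r'-r|\le r$. For large $b$ it also gives $\|d\|\ge p'-p\ge m\kappa$, by (3.13). Since $\sigma\|A\|\le\frac58\delta$, (3.11) yields

$$E(w,\sigma)\le\sigma br-\tfrac38\delta m\kappa .$$

This is negative for $n\ge N_1$, with $N_1$ independent of $b$. Both stepsizes then equal $\sigma$, and

$$p(x_{n+1})-\bar p=(1-\eta-m_1)(p(x_n)-\bar p)+O(1/b).$$

The same holds for $q$, with $\bar q$ and $m_2$. Thus $(p(x_n),q(x_n))$ lies within $C(1-\eta)^{n-N_1}+C/b$ of $(\bar p,\bar q)$. By (3.6), $\ell(x_n)$ becomes positive after a number of iterations independent of $b$.

*Step 3: visits to $U_1$ and $U_2$.* Suppose that $\ell(y_n)\le\ell(z_n)_+$ for all $n$. Then (3.14) gives $\ell(x_{n+1})_+\le(1-\eta)\ell(x_n)_+$, so $\ell(x_n)\le0$ for all $n$. This contradicts Step 2.

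Hence $\ell(y_n)>\ell(z_n)_+$ for some $n$. For large $b$, (3.10) and (3.6) give

$$p(z_n)>1-\xi-C/b>\bar p.$$

Also $p(y_n)\ge p(z_n)$ by (3.9) and (3.13), so $x_{n+1}\in U_2$.

Since $\ell(y_n)>0$, we have $q(y_n)>\bar p/(1+\xi)>1-2\kappa$. Solving (3.9) backwards and using (3.13) and $(1-m)^2\ge1-2m\ge\frac{15}{16}$, we obtain

$$|1-p(x_n)|\le\tfrac{16}{15}\kappa,\qquad|1-q(x_n)|\le\tfrac{32}{15}\kappa+C/b.$$

As $16\sqrt5/15<2.4$, it follows that $x_n\in U_1$ for large $b$.

*Step 4: a visit to $U_0$.* Suppose that, along a sequence $b\to\infty$, there are limit orbits avoiding $U_0$. Pass to a termwise limit of their points and stepsizes, keeping the same notation. In the limit, $\|x_n\|\ge\varepsilon$, $r=0$, the stepsizes lie in $\mathcal A\cup\{0\}$, and the first two equations of (3.9) hold.

If $\ell(x_n)>0$, then (3.12) and the last equation of (3.9) force the limiting stepsize $\alpha_n$ to be zero. Then $z_n=x_n$, and $\beta_n=0$ for the same reason. Thus $x_{n+1}=(1-\eta)x_n$, and $\ell(x_{n+1})>0$ again. By induction the sequence tends to zero, which is impossible. So $\ell(x_n)\le0$ for all $n$.

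Strict inequality at $N$ consecutive indices would pass to the approximating orbits and contradict Step 2. Therefore $\ell(x_n)=0$ for infinitely many $n\ge0$.

Every product $\alpha_nk$ and $\beta_nk$ belongs to $\mathbb K$. Hence, for $n\ge0$,

$$p(x_n)=a_np(x_0)+c_n,\qquad q(x_n)=a_n'q(x_0)+c_n',$$

where $a_n,a_n',c_n,c_n'\in\mathbb K$ and $0\le a_n,a_n'\le(1-\eta)^n$. Since $\xi\notin\mathbb K$, the $\mathbb K$-span of $1$, $\xi$, $p(x_0)$ and $(1+\xi)q(x_0)$ carries a $\mathbb K$-linear functional $\Lambda$ with $\Lambda(1)=0$ and $\Lambda(\xi)=1$. Applying it to the equation $\ell(x_n)=0$ gives

$$c_n'=a_n\Lambda(p(x_0))-a_n'\Lambda\big((1+\xi)q(x_0)\big).$$

The right side tends to zero. Along these indices, $q(x_n)\to0$ and $p(x_n)=(1+\xi)q(x_n)\to0$. This contradicts $\|x_n\|\ge\varepsilon$. □

**Theorem 3.1.** *Let $\sigma,\lambda,\varepsilon>0$, $\theta,\gamma\in(0,1)$, $\delta\in(0,\frac18)$ and $s\in(0,1]$. There is a nonempty open set of pairs $(\mathbf H,\mathbf T)\in\mathbb R^{4\times4}\times\mathbb R^4$ for which (1.3) has a unique solution $x^*\neq0$ and the following holds. For all starting points, all $\mu_n,\rho_n$, and all $\gamma_n,\tau_n$ satisfying (2.4), the run does not converge, and*

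$$\liminf_{n\to\infty}\|x_n\|\le\varepsilon\|x^*\|,\qquad \liminf_{n\to\infty}\|x_n-x^*\|\le\frac{3\gamma s}{(1-\gamma)\delta}\|x^*\|.$$

*Proof.* We may assume $\varepsilon<(1-\gamma)\bar p$, so that $U_0$ and $U_2$ are a positive distance apart. By Lemmas 3.4 and 2.3, every run visits each $U_i$ infinitely often, both for the constructed problem and for all nearby ones. In particular, no run converges.

The strict bounds in (3.7) also hold for nearby problems. Visits to $U_0$ give the first estimate. At visits to $U_1$,

$$\|x_n-x^*\|<2.8\kappa\le\frac{2.8\,\eta}{(1-\gamma)\delta(1-m)}<\frac{3\eta}{(1-\gamma)\delta}\|x^*\|.$$

Finally, replacing $(\mathbf T,\lambda)$ by $(c\mathbf T,c\lambda)$ with $c>0$ multiplies $x^*$ and all limit orbits by $c$. Hence $\lambda$ can be given its prescribed value. □

This identifies exactly the weights for which the algorithm is guaranteed to have a limit.

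**Corollary 3.1.** *Instead of (2.4), assume $\sum\gamma_n=\infty$ and $\tau_n/\gamma_n\to0$. All runs on all LASSO problems in four unknowns converge if and only if $\gamma_n\to0$ or $\gamma_n\to1$. The limit is $x^*$ in the first case and $0$ in the second.*

*Proof.* If $\gamma_n\to0$, then (1.2) holds because $\nabla f$ is Lipschitz, and [9] applies. If $\gamma_n\to1$, the recursion in Lemma 2.2 gives boundedness, so $x_{n+1}=(1-s)x_n+o(1)$ and $x_n\to0$. Limits in $(0,1)$ are covered by Theorem 3.1.

Suppose that $\{\gamma_n\}$ has two cluster values. Take $\mathbf H=cI$ with $0<2c^2\sigma\le\delta$, and choose $\mathbf T$ so that $x^*\ne0$. All stepsizes equal $\sigma$, and $S=J(\cdot,\sigma)\circ J(\cdot,\sigma)$ is a contraction fixing $x^*$. A limit $x$ would satisfy $x-Sx=\gamma'((1-s)x-Sx)$ for two values of $\gamma'$. Then $x=Sx=(1-s)x$, so $x^*=x=0$, a contradiction. □

### 3.2. The largest possible oscillation

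Lemma 2.2 gives $\limsup\|x_n\|\le2\|x^*\|$. We now show that the constant $2$ is approached as $\gamma\to0$, and we find the exact first correction. Auxiliary notation from Section 3.1 is no longer in force.

**Theorem 3.2.** *Under Assumption 1.1 and (2.4), every run in every real Hilbert space satisfies*

$$\limsup_{n\to\infty}\|x_n\|\le\big(2-\sqrt{8D\eta}+48\eta\big)\|x^*\|.$$

*Proof.* Put $c_0=\sqrt{8D\eta}$ and $c=c_0(1-6c_0)\ge c_0-48\eta$. Lemma 2.2 settles the cases $x^*=0$ and $c_0\ge\frac16$. So assume $c_0<\frac16$, and rescale the sequences so that $\|x^*\|=1$. Define

$$G(x)=1-\|x-x^*\|^2,\qquad N(x)=\|x-2x^*\|,\qquad W=G-c(2-N).$$

The parallelogram law gives

$$\|x\|^2+N(x)^2=4-2G(x).\tag{3.15}$$

Let $v_n=(\gamma(1-s)w_n+(1-\gamma)y_n)/(1-\eta)$, a point of the segment $[w_n,y_n]$. Then $x_{n+1}$ and $w_{n+1}$ both equal $(1-\eta)v_n+o(1)$. By Lemmas 2.1 and 2.2, we have $G\ge-o(1)$ and $N\le2+o(1)$ at $w_n$ and $v_n$.

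We first estimate the change of $W$ from $w=w_n$ to $v=v_n$. Two applications of Lemma 2.1 give $G(y_n)-G(w)\ge\frac D2\|y_n-w\|^2$. By concavity of $G$, with $d=v-w$,

$$\Delta:=G(v)-G(w)\ge\tfrac D2\|d\|^2 .$$

Choose a unit vector $\nu$ with $w-2x^*=N(w)\nu$, and put $\nu'=\nu-\frac12N(w)(w-x^*)$. Expanding and using (3.15), we find

$$\|\nu'\|^2=\tfrac14\|w\|^2+G(w)-\tfrac14N(w)^2G(w)\le\tfrac14\|w\|^2+G(w)+o(1).$$

Since $D>\frac34$, we also have $0\le-\langle w-x^*,d\rangle=\frac12(\Delta+\|d\|^2)\le2\Delta$. Therefore

$$N(w)-N(v)\le-\langle\nu,d\rangle\le2\Delta+\|\nu'\|\|d\|+o(1).$$

Put $\eta'=c^2/(8D(1-2c))$. Minimizing over $\|d\|$ gives

$$\begin{aligned}W(v_n)-W(w_n)&\ge(1-2c)\tfrac D2\|d\|^2-c\|\nu'\|\|d\|-o(1)\\&\ge-\eta'\big(\|w_n\|^2+4G(w_n)\big)-o(1).\end{aligned}\tag{3.16}$$

Because $3\eta\le c_0$, we have $(1-2c)(1-3\eta-3c)\ge1-6c_0$. Hence

$$\eta'\le\eta(1-3\eta-3c).\tag{3.17}$$

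Next let $v=v_{n-1}$ and $X=\|v\|^2$. Direct expansion gives

$$G((1-\eta)v)=(1-\eta)G(v)+\eta(1-\eta)X,$$

$$N((1-\eta)v)^2=N(v)^2+2\eta G(v)+\eta^2X.$$

It follows that

$$W(w_n)\ge W(v)-\eta G(v)+\eta(1-\eta)X-o(1),$$

$$\|w_n\|^2+4G(w_n)\le(1+2\eta)X+4G(v)+o(1).$$

Inserting these in (3.16) and using (3.17), we obtain

$$W(v_n)\ge W(v)-5\eta G(v)+3c\eta X-o(1).$$

At $v$, (3.15) gives $2-N\le\frac12(4-N^2)+o(1)=\frac12X+G+o(1)$. Thus $(1-c)G\le W+\frac c2X+o(1)$. Since $c<\frac16$, we arrive at

$$W(v_n)\ge\Big(1-\frac{5\eta}{1-c}\Big)W(v_{n-1})-o(1).$$

The coefficient lies in $(0,1)$, so $\liminf W(v_n)\ge0$. Finally, by (3.15),

$$\|v_n\|^2=4-2W-2c(2-N)-N^2\le(2-c)^2-2W,$$

with $W$ and $N$ evaluated at $v_n$. Hence $\limsup\|x_n\|\le2-c$. □

The matching example uses two known ideas: rotating a vector by many projections with little loss of norm, as in Hundal [16], and building convex counterexamples from nested sets, as in Bolte and Pauwels [17]. Here the rotation speed must be balanced against the viscosity term, and the linesearch itself must select the steps.

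**Theorem 3.3.** *For $\delta\in(0,\frac18)$ and $\varepsilon>0$ there is $\gamma_0>0$ with the following property. Let the remaining parameters satisfy (2.4) with $\gamma\le\gamma_0$, and let $\varepsilon'>0$. Then there are a strongly convex $f$ on $\mathbb R^5$ with Lipschitz gradient, a convex Lipschitz $g$, and starting points such that $x^*\ne0$ and*

$$\liminf_{n\to\infty}\|x_n\|\le\varepsilon'\|x^*\|,\qquad\limsup_{n\to\infty}\|x_n\|\ge\big(2-(1+\varepsilon)\sqrt{8D\eta}\big)\|x^*\|.$$

*Proof.* We begin in the plane. Translate coordinates so that the solution will be $0$ and the old origin is $u=(1,0)$. With weight $\gamma$, the viscosity step becomes

$$V(e,y)=\gamma(1-s)e+(1-\gamma)y+\eta u.$$

*Step 1: a path from $u$ almost to $-u$.* Let $w$ have polar coordinates $(r,\varphi)$. For small $\Delta>0$ with $0\le\varphi<\varphi+\Delta<\pi$, we define a *turn* of $w$ through $\Delta$ as follows.

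Choose $\varphi'\in(\varphi,\varphi+\Delta/2)$. Let $C\subset C'$ be the closed convex cones with polar angles in $[\varphi+\Delta,\pi]$ and $[\varphi',\pi]$, and put $\mathbf n=(-\sin\varphi',\cos\varphi')$. The function

$$t\mapsto t-\delta\|P_C(w+t\mathbf n)-w\|\qquad(t\ge0)\tag{3.18}$$

is strictly increasing. Since $\operatorname{dist}(w,C)=r\sin\Delta$, its zero $t^*$ satisfies

$$\delta r\sin\Delta\le t^*\le\tfrac{\delta}{1-\delta}\,r\sin\Delta .$$

Choose $t\in(\theta t^*,t^*)$. The result of the turn is $z=P_C(w+t\mathbf n)$. It has angle $\varphi+\Delta$ and norm $r\cos\Delta+t\sin(\varphi+\Delta-\varphi')$. Taking $\varphi'$ close to $\varphi$ and $t$ close to $t^*$, we arrange that

$$1-\tfrac D2\Delta^2-\Delta^3\le\|z\|/r\le1.\tag{3.19}$$

Put $\omega(\varphi)=\sqrt{2/D}\,\sin(\varphi/2)+\varepsilon$ and $e_0=u$. Given $e_i$ with polar coordinates $(r_i,\varphi_i)$, let $\Delta_i=\sqrt\eta\,\omega(\varphi_i)$. If $\varphi_i+2\Delta_i\ge\pi$, stop and put $I=i$. Otherwise make two turns through $\Delta_i$, reaching a point $y$, and put $e_{i+1}=V(e_i,y)$.

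In this step, asymptotic notation refers to $\gamma\to0$ and is uniform in $s$ and $i$. Clearly $r_i\le1$. Suppose that $r_i\ge\frac12$. The component of $e_{i+1}$ along $y$, estimated by (3.19), gives

$$r_i-r_{i+1}\le\eta(1-\cos\varphi_i)+D\Delta_i^2+o(\eta).$$

The orthogonal component points clockwise, is nonzero, and has size at most $2\gamma\Delta_i+\eta$. Hence

$$0<\varphi_i+2\Delta_i-\varphi_{i+1}=o(\sqrt\eta).$$

By induction, $I=O(\eta^{-1/2})$ and all $r_i=1-O(\sqrt\eta)$. Summing the radial losses as a Riemann sum, we get

$$1-r_I\le\sqrt\eta\int_0^\pi\frac{1-\cos\varphi+D\omega(\varphi)^2}{2\omega(\varphi)}\,d\varphi+o(\sqrt\eta)\le\sqrt\eta\Big(\sqrt{8D}+\frac{\pi\varepsilon}2+o(1)\Big).$$

Also $0<\pi-\varphi_I=O(\sqrt\eta)$, and $\pi/2<\sqrt{8D}$. Thus, for small $\gamma$,

$$R:=\|e_I-u\|\ge1-r_I\cos\varphi_I>2-(1+\varepsilon)\sqrt{8D\eta}>1.\tag{3.20}$$

Number the turns $j=1,\dots,2I$, with data $w^j,z^j,C_j,C_j',\mathbf n_j,t_j$. For small $\gamma$, the cones $C_j$ decrease, and $w^j\in\operatorname{int}C_i'$ whenever $i<j$.

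Let $Y$ consist of all $w^j$ and $z^j$ except $w^1=u$. We claim that $Y$ misses the segment $[u,e_I]$. The angle of $z^{2I}$ exceeds $\varphi_I$. Every other point of $Y$ has norm $1-O(\sqrt\eta)$ and angle in $[\varsigma,\varphi_I-\varsigma]$, where $\varsigma=\varepsilon\sqrt\eta/2$. A point of the segment with such an angle has norm at most

$$\frac{\cos(\varphi_I/2)}{\cos(\varphi_I/2-\varsigma)}.$$

This ratio stays below a constant less than $1$, because $\pi-\varphi_I=O(\sqrt\eta)$. The claim follows for small $\gamma$. This fixes $\gamma_0$, and from now on the parameters and the path are fixed.

*Step 2: the linesearch makes these turns.* Let $\psi_j$ be a Moreau envelope of $\operatorname{dist}(\cdot,C_j')$ with parameter smaller than $\operatorname{dist}(w^j,C_j')$. Its gradient is Lipschitz, has norm at most $1$, vanishes on $C_j'$, and equals $-\mathbf n_j$ near $w^j$.

Choose $\rho\in(0,1)$ so that, for each $j$ and every $w\in B(w^j,\rho)$:

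- $\nabla\psi_i(w)=0$ for $i<j$, and $\nabla\psi_j(w)=-\mathbf n_j$;
- the function (3.18), formed with $C_j$ and $\mathbf n_j$, is negative at $t_j$ and positive at $t_j/\theta$.

All subgradients of the functions $\psi_j$ and $\operatorname{dist}(\cdot,C_j)$ lie in the polar cone of $C_{2I}$. Since $C_{2I}$ has interior points, there are a unit vector $v$ and $c_1\in(0,1]$ with $\langle v,p\rangle\le-c_1\|p\|$ for all $p$ in this polar cone. Put $T=4/c_1$ and $\Lambda=(T+6)/c_1$. For a large integer $M$, define

$$\hat\alpha_j=\sigma\theta^{M(2I-j)},\qquad f_0=\sum_j\frac{t_j}{\hat\alpha_j}\psi_j,\qquad g_0=\sum_j\frac{\Lambda}{\hat\alpha_j}\operatorname{dist}(\cdot,C_j).$$

Both functions are Lipschitz and are minimized at $0$.

For this planar problem, let $w\in B(w^j,\rho)$, $\alpha\ge\hat\alpha_j$, $z=J(w,\alpha)$ and $t=\alpha t_j/\hat\alpha_j$. Pairing the inclusion $w-z\in\alpha\nabla f_0(w)+\alpha\partial g_0(z)$ with $v$ gives

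$$\|z-w\|\ge c_1t,\qquad\text{and}\qquad\|z-w\|\ge c_1\Lambda\ \text{ if }z\notin C_j.\tag{3.21}$$

If $E(w,\alpha)\le0$, Lemma 2.1 gives $\|z-w\|\le2\|w\|\le4$. Hence $E(w,\alpha)>0$ whenever $t>T$.

Now let $t\le T$ and $M\to\infty$. Uniformly in $w$ and $t$, the terms with index greater than $j$ contribute $o(1)$ to the Lipschitz constants of $\alpha f_0$ and $\alpha g_0$. The forward step is therefore $w+t\mathbf n_j+o(1)$.

The proximal mapping of the first $j$ terms of $\alpha g_0$ sends $w+t\mathbf n_j$ to its projection on $C_j$. Indeed, its distance from $C_j$ is at most $T+2\le\alpha\Lambda/\hat\alpha_j$, and the earlier terms vanish on $C_j$. Thus

$$z=P_{C_j}(w+t\mathbf n_j)+o(1).$$

In particular $\|z-w\|\le T+5$ for large $M$, so $z\in C_j$ by (3.21). Then $\alpha\nabla f_0(z)=o(1)$, and $E(w,\alpha)$ equals (3.18) up to $o(1)$.

Consequently, given $\chi>0$, all large $M$ have the following property. For each $j$ and every $w\in B(w^j,\rho)$,

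$$\begin{gathered}E(w,\hat\alpha_j)<0,\qquad E(w,\alpha)>0\ \text{ for all larger }\alpha\in\mathcal A,\\ \|J(w,\hat\alpha_j)-z^j\|<\|w-w^j\|+\chi .\end{gathered}\tag{3.22}$$

*Step 3: a repeatable lap.* Let $\Sigma=[u,e_I]\cup\{tu:t\ge1\}$. Shrink $\rho$ so that $\operatorname{dist}(Y,\Sigma)>2\rho$. Take $0<\rho'<\min\{\rho/4,\eta/20,\varepsilon'\}$ so small that $R-2\rho'>2-(1+\varepsilon)\sqrt{8D\eta}$. Choose an integer $K\ge1$ with $d:=(1-\eta)^KR<\rho'/2$. Put $B_0=B(u,(1+\eta/3)d)$ and

$$Z_0=B_0\cup\bigcup_{y\in Y}B(y,\rho),$$

$$Z_1=\{e:\operatorname{dist}(e,\Sigma)\le3\rho',\ \|e-u\|\ge(1+2\eta/3)d\}.$$

These closed sets are disjoint. We shall arrange that:

(a) a forward-backward step from $w\in Z_0\cap B(w^j,2\rho')$ ends within $\|w-w^j\|+\chi$ of $z^j$;

(b) forward-backward steps from a prescribed bounded part of $Z_1$ are as short as we wish.

Consider first the ideal case in which $\chi=0$, the steps in (b) vanish, there is no inertia, and $\gamma_n=\gamma$. An iteration started in $B_0$ stays within $\rho'$ of the path. After $I$ iterations it reaches some $e\in B(e_I,\rho')$, and it continues through the points $u+(1-\eta)^i(e-u)$.

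Their distance from $u$ is at least $(1+0.95\eta)d$ for $i<K$, and at most $(1+0.05\eta)d$ for $i=K$. So they lie inside $Z_1$ for $i<K$ and inside $B_0$ for $i=K$, with margins independent of the starting point.

A lap has the fixed length $I+K$. Hence there is $0<\chi<\min\{\gamma,\rho'\}/3$ with the following property. Suppose that (a) holds and that $|\gamma_n-\gamma|$, $\|w_n-x_n\|$ and the step lengths in (b) are at most $\chi$ throughout the lap. Then

$$w_n\in B_0\quad\Longrightarrow\quad x_{n+I}\in B(e_I,2\rho')\ \text{ and }\ w_{n+I+K}\in B_0.\tag{3.23}$$

To enter the first lap, take $n_0\ge2$ with $|\gamma_n-\gamma|\le\chi$ for $n\ge n_0-1$, and start from

$$x_{-1}=x_0=x_1=\Big(1+d\prod_{n=1}^{n_0-1}(1-\gamma_ns)^{-1}\Big)u.$$

With no inertia and vanishing steps in (b), the iterates lie in the interior of $Z_1$ before time $n_0$, and $x_{n_0}=(1+d)u$. Thus $w_{n_0}\in B_0$ whenever the inertial terms and the steps in (b) are small enough.

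*Step 4: the problem in $\mathbb R^5$.* Fix $M$ so that (3.22) holds. By compactness, it still holds after adding $\frac\mu2\|\cdot\|^2$ to $f_0$, for some $\mu>0$.

Let $\zeta$ be smooth and compactly supported, with $\zeta=0$ on $Z_0$ and $\zeta=1$ on $Z_1\cap B(0,\|x_1\|+1)$. For $b>0$ put $\Psi(e)=b\,\zeta(e)(1,e)\in\mathbb R^3$. For $(e,h)\in\mathbb R^2\times\mathbb R^3$, define

$$f(e,h)=f_0(e)+\frac\mu2\|e\|^2+\sum_{i=1}^3\nu\sin(h_i/\nu)\Psi_i(e)+\frac{M'}2\|h\|^2,$$

$$g(e,h)=g_0(e)+\big(\max\|\Psi\|\big)\|h\|_1 .$$

For small $\nu>0$, the Hessian of $f-f_0$ in $e$ has eigenvalues at least $\mu/2$. The mixed block is bounded, and the block in $h$ has eigenvalues at least $M'-\max\|\Psi\|/\nu$. So, for large $M'$, the function $f$ is strongly convex with Lipschitz gradient. Moreover,

$$\nabla f(e,0)=(\nabla f_0(e)+\mu e,\ \Psi(e)).$$

The proximal step keeps $h=0$. On this plane $J$ agrees with the planar mapping, so $0$ is the unique minimizer. The component $\Psi$ can only increase $E$, and leaves it unchanged when both ends of a step lie in $Z_0$. Hence (3.22) gives (a).

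If $\zeta(w)=1$ and $z$ is the accepted point, then $\|z\|\le\|w\|$ by Lemma 2.1. The identity $z-w=(\zeta(z)z-w)-(\zeta(z)-1)z$ and the linesearch test give

$$b\|z-w\|\le(1+\|w\|)\|\Psi(z)-\Psi(w)\|\le(1+\|w\|)\,\delta\,\frac{\|z-w\|}{\alpha}.$$

The right side is bounded independently of $b$, since $f_0$ and $g_0$ are Lipschitz and $w$ is bounded. This gives (b) for large $b$.

Finally, undo the translation and replace $f,g$ by $S^2f(\cdot/S)$ and $S^2g(\cdot/S)$, multiplying the starting points by $S$. The resulting run, divided by $S$, obeys the recursion above with inertial terms of norm at most $2\sup_n\tau_n/S$. For large $S$ it enters the first lap, and (3.23) applies forever. Each lap starts within $\rho'$ of $u$ and reaches distance at least $R-2\rho'$ from $u$. This proves both estimates. □

By Theorems 3.2 and 3.3, the supremum of

$$\frac{\limsup\|x_n\|-\liminf\|x_n\|}{\|x^*\|}$$

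over all problems with $x^*\neq0$ and all starting points equals $2-(1+o(1))\sqrt{8(1-2\delta)\gamma s}$ as $\gamma\to0$.

## 4. APPLICATIONS

The experiments in [9, Section 4] use

$$\sigma=1,\quad\theta=0.9,\quad\delta=0.1,\quad s=10^{-3},\quad\lambda=10^{-5},$$

$$\gamma_n=0.003+\frac1{50n},\qquad\tau_n=\frac{33\cdot10^{20}}n .$$

These values satisfy (2.4), and we keep them in this section. The model is an extreme learning machine [18]: $\mathbf H_{ij}$ is the sigmoid of $\langle\omega_j,\mathbf a_i\rangle+b_j$, where $\mathbf a_i$ are the inputs and $\omega_j,b_j$ are the hidden weights and biases.

**Corollary 4.1.** *Fix four hidden nodes with linearly independent weights and arbitrary biases. There is a finite training set with real targets for which $x^*\neq0$ and every run satisfies*

$$\liminf\|x_n-x^*\|\le10^{-4}\|x^*\|,\qquad\liminf\|x_n\|\le10^{-4}\|x^*\|.$$

*Proof.* Here $3\gamma s/((1-\gamma)\delta)<10^{-4}$. In the construction of Section 3.1, change the sign of $q$, which commutes with the algorithm. The quadratic part of $Q$ becomes

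$$k\Big(p+\frac r{10}\Big)^2+\frac k2\Big(q+\frac{1+\xi}5r\Big)^2+k\Big(\frac6{25}-\frac{(1+\xi)^2}{50}\Big)r^2+\frac1k\Big(bt+\frac k2r\Big)^2 .$$

So $\mathbf H$ can be chosen with nonnegative entries, and by Lemma 2.3 with positive entries. Repeat each row of $(\mathbf H,\mathbf T)$ a large number $N$ of times and divide by $\sqrt N$. This leaves $f$ unchanged and puts all entries of $\mathbf H$ in $(0,1)$. By linear independence, each row is the hidden output of some input. □

The large oscillations above use a very large Lipschitz constant. Failure to converge, by itself, needs no ill-conditioning.

**Example 4.1.** In $\mathbb R^2$, with subscripts now denoting coordinates, take $(a_1,a_2)=(0.11,0.09)$, $x^*=(0.9415,1)$, $g=\lambda\|\cdot\|_1$ and

$$f(x)=\tfrac12\sum_{i=1}^2a_i(x_i-x_i^*)^2-\lambda(x_1+x_2).$$

This LASSO problem has Hessian condition number $11/9$, and no run converges.

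Indeed, the stepsize $0.9$ always passes the test. A limit $x$ would therefore be the fixed point of the contraction

$$x\mapsto\gamma(1-s)x+(1-\gamma)J(J(x,\alpha),\beta)$$

for some admissible $\alpha,\beta\in\{1,0.9\}$. This fixed point is positive. With $\tilde\eta=\eta/(1-\gamma)$, it is given by

$$v_i:=a_i(x_i^*-x_i)=\frac{\tilde\eta\,x_i^*}{\tilde\eta/a_i+\alpha+\beta-\alpha\beta a_i}.$$

The sign of $E(x,1)$ is that of $v_1/v_2-\sqrt{19/21}$, where $\sqrt{19/21}\approx0.9512$. The possible ratios are as follows.

| $(\alpha,\beta)$ | $(1,1)$ | $(1,0.9)$ or $(0.9,1)$ | $(0.9,0.9)$ |
|---|---|---|---|
| $v_1/v_2$, to four decimals | $0.9515$ | $0.9509$ | $0.9504$ |

In the first case the stepsize $1$ is rejected at $x$. In the other cases it is strictly accepted at $x$, and also at $J(x,\alpha)$, because a forward-backward step decreases $v_1/v_2$. So no pair is admissible.

## 5. CONCLUSIONS

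In the theorem of Sae-jia and Suantai, the condition $\gamma_n\to0$ cannot be relaxed to a small positive limit, even if one asks only for convergence to a biased point. For the minimum-norm outer problem with $s\in(0,1]$ and $\tau_n\to0$, every limit in $(0,1)$ produces divergence from all starting points on an open set of LASSO problems. The worst-case oscillation of the norm is $\big(2-(1+o(1))\sqrt{8(1-2\delta)\gamma s}\big)\|x^*\|$ as $\gamma\to0$.

These results concern the long-run behaviour on constructed problems and do not assess the accuracies reported in [9] after 100 or 500 iterations. The extremal example of Theorem 3.3 is not a LASSO problem, and we have not determined whether the same constant is attained within that class.
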